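\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mb}[1]{\mathbf{#1}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title{A Short Proof of the Bevilacqua--Del Corso--Gemignani Theorem\\
on Block Tridiagonal Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A\in\C^{n\times n}$ satisfy $A^HA-AA^H=CA-AC$, where $C=UV^H$ and the $2k$
columns of $[U,V]$ are linearly independent. A theorem of Bevilacqua, Del Corso
and Gemignani says that the block Lanczos process, run on the Hermitian part of
$A$ from these columns, also reduces $A$ to block tridiagonal form with blocks of
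size at most $2k$, unless it breaks down. In this paper we give a proof of a few
lines, valid for every $k$ and with no assumption on the rank of $A^HA-AA^H$.
Subtracting $C/2$ from the Hermitian part leaves its Krylov subspaces unchanged
and makes it commute with $A$. The same idea proves their theorem on perturbed
normal matrices with eigenvalues on a conic, under their condition on the
quadratic terms of the conic.
\end{abstract}

\noindent{\small{\bf Keywords} Almost normal matrix, block Krylov subspace, block
Lanczos algorithm, block tridiagonal form}

\section{Introduction}

A square complex matrix is normal exactly when it commutes with its Hermitian
part. This makes the Hermitian Lanczos process a natural tool for normal
matrices, an idea developed in \cite{Hu02}. Condensed forms of normal matrices
under finite sequences of unitary similarities are studied in \cite{EI97}, and
in \cite{IE98} it is shown that low rank perturbations of Hermitian matrices are
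unitarily reducible to band form.

The \emph{almost normal} matrices of \cite{BD13} are the solutions of
\begin{equation}\label{an}
A^HA-AA^H=CA-AC
\end{equation}
with $C$ of low rank. Their reduction by the block Lanczos process is the subject
of \cite{BDG13}. The main result there, Theorem~4, concerns $C=\mb u\mb v^H$ with
$\mb u$ and $\mb v$ linearly independent. Its proof first determines the rank and
several bases of the range of the commutator $A^HA-AA^H$. An induction then moves
$A$ and $A^H$ across the powers of the Hermitian part, with a commutator term at
each step, and a second induction expands the powers of the antihermitian part.
A rank two version, Theorem~8, is stated without proof for commutators of rank
four. Perturbed normal matrices with eigenvalues on a conic are treated in
Theorem~10 by a further commutator expansion. We are not aware of other proofs of
these theorems.

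In this paper we avoid the commutator terms altogether. The Hermitian part of $A$
can be replaced by a matrix, in general not Hermitian, that has the same Krylov
subspaces and commutes with $A$. It then suffices to look at the action of $A$ on
the starting block, which is given by one identity. The range of the commutator
plays no role, no basis vectors are followed individually, and the only induction
left is the one-line proof of Lemma~\ref{feedback}. We first treat $C=UV^H$ with
$[U,V]$ of full column rank. Then we weaken this hypothesis, and finally we turn
to perturbed Hermitian and unitary matrices and to conics.

The ingredients are not new. Lemma~\ref{feedback} is the invariance of
controllability subspaces under state feedback, familiar in control theory
\cite[Chapter~2]{Wo85}. For unitary matrices, commutation with the Hermitian part
is used to pass from the first block to the others in \cite[Theorem~2]{BDG13b};
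a block version of that result is \cite[Lemma~10]{GR16}. The fact that $CA-AC$ is
Hermitian is already exploited in \cite{BDG13}. Our contribution is to notice
that the feedback lemma makes the commuting argument available for matrices that
are not normal. Beyond elementary linear algebra and the definition of the
Lanczos process, everything we use is proved below.

\section{Simultaneous reduction to block tridiagonal form}

In this section we prove the main theorem. We denote by
\[
X_H=\frac{X+X^H}{2},\qquad X_{AH}=\frac{X-X^H}{2}
\]
the Hermitian and antihermitian parts of a square matrix $X$.

\begin{definition}
A matrix $A\in\C^{n\times n}$ is \emph{$k$-almost normal} if \eqref{an} holds for
some $C$ of rank $k$.
\end{definition}

For a nonzero subspace $\Z\subseteq\C^n$ the block Krylov subspaces of $X$ are
\[
\K_j(X,\Z)=\Z+X\Z+\dots+X^j\Z,\qquad j\ge0.
\]
Once $A$ and $\Z$ are fixed, we write $\K_j$ for $\K_j(A_H,\Z)$.

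The block Lanczos process, applied in exact arithmetic to $A_H$ and started from
any basis of $\Z$, returns a matrix $Q=[Q_0,Q_1,\dots,Q_p]$ with orthonormal
columns such that
\[
\ran[Q_0,\dots,Q_j]=\K_j,\qquad 0\le j\le p,
\]
where $p$ is the first index with $\K_{p+1}=\K_p$. Since
$\K_{j+1}=\K_j+\ran(A_HQ_j)$, the widths of the blocks $Q_j$ do not increase,
so none exceeds $\dim\Z$. The process \emph{breaks down} if $\K_p\ne\C^n$.
Otherwise $Q$ is unitary.

We need two elementary lemmas, neither of which involves \eqref{an}.

\begin{lem}\label{feedback}
If $\ran(X-Y)\subseteq\Z$, then $\K_j(X,\Z)=\K_j(Y,\Z)$ for all $j\geq 0$.
\end{lem}
\begin{proof}
Both sequences start from $\Z$ and obey the same recurrence, because
$\K_{j+1}(X,\Z)=\Z+X\K_j(X,\Z)$ and $\Z+X\mathcal V=\Z+Y\mathcal V$ for every
subspace $\mathcal V$.
\end{proof}

\begin{lem}\label{shape}
Suppose that
\begin{equation}\label{step}
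A\K_j\subseteq\K_{j+1}\qquad\text{for all } j\ge0 .
\end{equation}
Then $\K_j(A_{AH},\Z)\subseteq\K_j$ for all $j$, and $Q^HA_HQ$, $Q^HA_{AH}Q$ and
$Q^HAQ$ are block tridiagonal with blocks of size at most $\dim\Z$.
\end{lem}
\begin{proof}
Let $X$ be $A_H$ or $A_{AH}=A-A_H$. Then $X$ maps each $\K_j$ into $\K_{j+1}$.
Hence $X^j\Z\subseteq\K_j$, and $Q_i^HXQ_j=0$ for $i>j+1$. As $X^H=\pm X$, the
blocks with $j>i+1$ vanish too. Finally, $A=A_H+A_{AH}$.
\end{proof}

\subsection{Case of independent factors}

For $k=1$ the following is Theorem~4 of \cite{BDG13}. For $k=2$ it is Theorem~8
of that paper, without the assumption on the rank of the commutator.

\begin{thm}\label{main}
Let $A$ satisfy \eqref{an} with $C=UV^H$, where $U,V\in\C^{n\times k}$ and
$\rank[U,V]=2k$, and let $\Z=\ran[U,V]$. Then
\[
\K_j(A_{AH},\Z)\subseteq\K_j(A_H,\Z)\qquad\text{for all } j\ge0.
\]
If the block Lanczos process applied to $A_H$ from $\Z$ does not break down, its
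unitary matrix $Q$ reduces $A_H$, $A_{AH}$ and $A$ to block tridiagonal form with
blocks of size at most $2k$.
\end{thm}
\begin{proof}
By Lemma~\ref{shape} it is enough to prove \eqref{step}. Since
$C-C^H=[U,V][V,-U]^H$ and $[V,-U]^H$ has full row rank,
\begin{equation}\label{ranges}
\ran(C)+\ran(C^H)\subseteq\Z=\ran(C-C^H).
\end{equation}
The left side of \eqref{an} is Hermitian, so $CA-AC=A^HC^H-C^HA^H$, that is,
\[
A\,(C-C^H)=CA+C^HA^H-2A_HC^H .
\]
Taking ranges gives $A\Z\subseteq\Z+A_H\Z=\K_1$.

Equation \eqref{an} says that $A$ commutes with $A^H-C$. Therefore it commutes
with
\[
M=\tfrac12\bigl(A+(A^H-C)\bigr)=A_H-\tfrac12C .
\]
By Lemma~\ref{feedback} we have $\K_j=\K_j(M,\Z)$ for all $j$, and so
\[
A\K_j=\sum_{i=0}^jAM^i\Z=\sum_{i=0}^jM^iA\Z
\subseteq\sum_{i=0}^jM^i\K_1=\K_{j+1}.\qedhere
\]
\end{proof}

We add two remarks, which are not needed for the theorem. The first concerns
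breakdown. By \eqref{step}, the last subspace $\K_p$ is invariant under $A$ and
under $A^H=2A_H-A$, and hence so is $\K_p^\perp$. The matrix $C$ vanishes on
$\K_p^\perp$, because $\ran(C^H)\subseteq\K_p$. By \eqref{an}, the restriction
of $A$ to $\K_p^\perp$ is normal. Thus, after a breakdown, $A$ is unitarily
similar to the direct sum of the block tridiagonal matrix $Q^HAQ$ and a diagonal
matrix.

The second concerns the starting block, which in \cite{BDG13} is also taken from
the range of $\Delta=A^HA-AA^H$. If $\mb x\perp\Z$, then
$\Delta\mb x=CA\mb x=-C^HA^H\mb x$ lies in $\ran(U)\cap\ran(V)=\{\mb 0\}$. Since
$\Delta$ is Hermitian, this gives $\ran(\Delta)\subseteq\Z$, with equality when
$\rank\Delta=2k$. For $k=1$ equality holds whenever $\Delta\neq0$, because a
nonzero Hermitian matrix of trace zero has rank at least two.

\subsection{Case of dependent factors}

The independence of the columns of $[U,V]$ served only to establish
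\eqref{ranges}. We can therefore weaken it at no cost.

\begin{thm}\label{general}
Let $A$ satisfy \eqref{an} with $C\neq0$, let $\Z=\ran(C-C^H)$, and assume that
$\ran(C)\subseteq\Z$. Then \eqref{step} holds, and the conclusions of
Theorem~\ref{main} hold with blocks of size at most $\rank(C-C^H)$.
\end{thm}
\begin{proof}
From $C^H=C-(C-C^H)$ we get $\ran(C^H)\subseteq\Z$. So \eqref{ranges} holds, and
the rest of the proof of Theorem~\ref{main} applies as it stands.
\end{proof}

The hypothesis is satisfied by every nonzero antihermitian $C$. It is also
satisfied by $C=\alpha\mb u\mb u^H$ with $\mb u\ne\mb 0$ and $\alpha$ not real.
Then the blocks have size one, and we recover Theorem~5 of \cite{BDG13} for such
$\alpha$. If $\alpha\neq0$ is real, we apply Theorem~\ref{general} to the pair
$(\mathrm iA,-\mathrm iC)$, which also solves \eqref{an}. Barring breakdown, $A$
is then tridiagonalized by the Lanczos process for
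$(\mathrm iA)_H=\mathrm iA_{AH}$.

A rescaling of this kind appears in the proof of \cite[Theorem~5]{BDG13}, but not
in its statement, and it is necessary. Indeed, the matrices
\[
A=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad C=A+A^H=2\,\mb e_1\mb e_1^H
\]
satisfy \eqref{an}, while $A_H\mb e_1=\mb e_1$ and $A_{AH}\mb e_1=-\mb e_2$. So
the inclusion of Krylov subspaces can fail for real $\alpha$.

\section{Perturbed Hermitian or unitary matrices}

In this section and the next we drop \eqref{an} and assume instead that
\begin{equation}\label{pert}
A=N+UV^H,\qquad N^HN=NN^H,\qquad U,V\in\C^{n\times k},\qquad
\W=\ran[U,V]\neq\{\mb 0\}.
\end{equation}
The ranges of $A-N$, $A^H-N^H$ and $A_H-N_H$ all lie in $\W$. The commuting pair
$A$, $M$ is now replaced by $N$, $N_H$.

\begin{lem}\label{normal}
Let $A$ be as in \eqref{pert}. If $\W\subseteq\Z$ and $N\Z\subseteq\Z+N_H\Z$,
then \eqref{step} holds.
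\end{lem}
\begin{proof}
By Lemma~\ref{feedback}, $\K_j=\K_j(N_H,\Z)$. Since $N$ commutes with $N_H$,
\[
A\K_j\subseteq\Z+N\K_j=\Z+\sum_{i=0}^jN_H^iN\Z\subseteq\K_{j+1}.\qedhere
\]
\end{proof}

If $N$ is Hermitian, the lemma applies to $\Z=\W$, because $N=N_H$. If $N$ is
unitary, it applies to $\Z=\W+A\W=\W+N\W$, because $N^2=2N_HN-I$. Barring
breakdown, Lemma~\ref{shape} then gives a block tridiagonal form of $A$ with
blocks of size at most $2k$ and $4k$, respectively. For $k=1$ these are the
reductions described in \cite[Sections~3 and~4]{BDG13}.

\section{Eigenvalues on a conic}

Suppose now that the eigenvalues of the normal matrix $N$ lie on a conic. Writing
its equation in terms of $z$ and $\bar z$ and diagonalizing $N$, we obtain a
relation
\begin{equation}\label{conic}
a_{2,0}N^2+a_{1,1}NN^H+a_{0,2}(N^H)^2+a_{1,0}N+a_{0,1}N^H+a_{0,0}I=0 .
\end{equation}
For $k=1$ the next result is Theorem~10 of \cite{BDG13}, together with the
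observation made there that the blocks shrink after the first step. The condition
on the coefficients is the one called Hypothesis~1 in that paper.

\begin{thm}\label{curve}
Assume \eqref{pert} and \eqref{conic} with $a_{2,0}+a_{0,2}-a_{1,1}\ne0$, and let
$\Z=\W+A\W+A^H\W$. Then $\K_j(A_{AH},\Z)\subseteq\K_j(A_H,\Z)$ for all $j\ge0$.
If the block Lanczos process applied to $A_H$ from $\Z$ does not break down, it
reduces $A_H$, $A_{AH}$ and $A$ to block tridiagonal form. The first diagonal
block has size at most $6k$, and the others have size at most $4k$.
\end{thm}
\begin{proof}
We have $\Z=\W+N\W+N^H\W=\W+N\W+N_H\W$. After the substitution $N^H=2N_H-N$ in
\eqref{conic}, the coefficient of $N^2$ is $a_{2,0}+a_{0,2}-a_{1,1}\neq0$. Hence
$N^2$ is a linear combination of $I$, $N$, $N_H$, $N_HN$ and $N_H^2$. Each of
these five matrices maps $\W$ into $\Z+N_H\Z$, and so
\[
N\Z=N\W+N^2\W+N_HN\W\subseteq\Z+N_H\Z .
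\]
Lemmas~\ref{normal} and~\ref{shape} now give the inclusion and the block
tridiagonal form. As for the sizes, $\dim\Z\le3\dim\W\le6k$, and
$\K_1=\Z+N_HN\W+N_H^2\W$ shows that $Q_1$ has at most $4k$ columns. The later
blocks are no wider.
\end{proof}

\section{Conclusions}

Theorems~4, 8 and~10 of \cite{BDG13} have a common explanation. Up to matrices
with range in the starting block, $A$ and its Hermitian part form a commuting
pair, and such changes do not affect the Krylov subspaces. The block tridiagonal
form is therefore decided by the action of $A$ on the starting block alone. All
our statements are in exact arithmetic, and we have not considered the numerical
stability of the reduction.

\end{document}
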